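# An Elman-type estimate for GMRES that is sharp up to one iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a matrix whose field of values excludes the origin. Beckermann, Goreinov, and Tyrtyshnikov bounded the $k$th relative GMRES residual by a constant times $\gamma_\beta^k$, where $\gamma_\beta<1$ depends only on the ratio $\cos\beta$ of the distance from the origin to the field of values and the norm of $A$. We prove the bound $\gamma_\beta^{k-1}$, with no constant factor. For given $\beta$, this determines the worst-case number of iterations up to one, and it gives nearly the same rate for restarted GMRES with moderate restart length.

**Key words.** GMRES, Elman estimate, field of values, restarts, multipoint Padé approximation

**AMS subject classifications.** 65F10, 15A60, 41A21

## 1. Introduction.

Let $r_k$ be the $k$th residual of GMRES [14] for $Ax=b$, in exact arithmetic, and let $\|\cdot\|$ be the Euclidean or spectral norm. Assume that the field of values $W(A)$ does not contain the origin, and define $\beta$ by

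$$\cos\beta=\frac{\operatorname{dist}(0,W(A))}{\|A\|}.\tag{1.1}$$

We leave aside multiples of the identity, so that $0<\beta<\pi/2$. Elman's estimate [8] reads $\|r_k\|/\|r_0\|\le\sin^k\beta$. Beckermann, Goreinov, and Tyrtyshnikov [3, Theorem 2.1] improved its rate by showing that

$$\frac{\|r_k\|}{\|r_0\|}\le\Big(2+\frac2{\sqrt3}\Big)(2+\gamma)\,\gamma^k,\qquad \gamma=\gamma_\beta=2\sin\frac{\beta}{4-2\beta/\pi}.\tag{1.2}$$

The rate $\gamma$ is optimal, so later progress concerns the constant factor. Using Faber polynomials, Beckermann [2] obtained

$$\frac{\|r_k\|}{\|r_0\|}\le\min\Big\{2+\gamma,\ \frac{2}{1-\gamma^{k+1}}\Big\}\,\gamma^k .\tag{1.3}$$

Another approach multiplies a scalar Chebyshev error, which exceeds $\gamma^k$, by a spectral-set constant. For $W(A)$ this constant was reduced to $1+\sqrt2$ in [7], and to $2$ in the recent proofs of Crouzeix's conjecture [12, 13]. For the circular segment underlying (1.2), the refinement [6, Theorem 1] gives $1+\sqrt{1-\beta/(2\pi)}$, which is larger than $1.86$.

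These constants matter most when $\cos\beta$ is small. Since $\gamma=1-\frac{4}{3\sqrt3}\cos\beta+O(\cos^2\beta)$, a factor $2$ costs about $0.9/\cos\beta$ iterations, and the resulting bound says nothing about shorter restart cycles. We show that the constant factor can be replaced by a delay of one iteration, whatever the value of $\beta$.

## 2. Main result.

**Theorem 2.1.** *Let $0\notin W(A)$, let $\beta\in(0,\pi/2)$ be given by (1.1), and let $\gamma$ be as in (1.2). Then for every $r_0\neq0$ and every $k\ge1$,*

$$\frac{\|r_k\|}{\|r_0\|}\le\gamma^{k-1}.\tag{2.1}$$

*If $\gamma\le1/2$ and $k\ge2$, we also have*

$$\frac{\|r_k\|}{\|r_0\|}\le\frac{(2-\beta/\pi)\,\gamma^k}{1-(\gamma+\beta/\pi)\gamma^k}.\tag{2.2}$$

The main assertion is (2.1). Its constant factor $1/\gamma$ is below $2$ for $\gamma>1/2$ and tends to $1$ as $\beta\to\pi/2$. The supplement (2.2) is smaller than (1.3) throughout its range. Thus (1.3) is improved for every $\beta$ and every $k\ge2$. Unlike (1.3), the theorem uses the norm of $A$ and not only an inclusion for $W(A)$.

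There is little room for further improvement. Put

$$K=\{z:|z|\le1,\ \operatorname{Re}z\ge\cos\beta\}.$$

By [3, Lemma 2.2], the minimum of $\max_K|p|$ over polynomials of degree at most $k$ with $p(0)=1$ exceeds $\gamma^k$. This minimum is unchanged on a suitable finite subset of $K$, to which we add $e^{\pm i\beta}$. For the corresponding diagonal matrix, GMRES attains it for some $r_0$ [10]. So the worst relative residual for given $\beta$ lies between $\gamma^k$ and $\gamma^{k-1}$.

Moreover, a plane rotation by the angle $\beta$ has $\|r_1\|/\|r_0\|=\sin\beta$ for real $r_0$. Any bound $C\gamma^k$ valid for all $k\ge1$ therefore has $C\ge\sin\beta/\gamma$. Our constant is within a factor $1/\sin\beta=1+O(\cos^2\beta)$ of this value. In particular, $k-1$ in (2.1) cannot be replaced by $k-1+\epsilon$ with a fixed $\epsilon>0$. We do not know whether $C=\sin\beta/\gamma$ is always admissible.

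We prepare the proof by fixing coordinates. Write

$$c=\cos\beta,\qquad s=\sin\beta,\qquad \lambda=2-\beta/\pi,\qquad \kappa=\cot(\beta/2).$$

After multiplying $A$ by a scalar, we may assume $\|A\|=1$ and $A+A^*\succeq2cI$. On $\Omega=\overline{\mathbb C}\setminus K$ we use the variables

$$z=c-s\tan\theta,\qquad q=\tan\frac\theta\lambda,\qquad x=\cos\frac{2\theta}\lambda=\frac{1-q^2}{1+q^2},\qquad \zeta=\tan\Big(\theta-\frac{\lambda\pi}4\Big).$$

They identify $\Omega$ conformally with the following domains:

- the strip $0<\operatorname{Re}\theta<\lambda\pi/2$;
- the half-plane $\operatorname{Re}q>0$;
- the $x$-plane cut along $(-\infty,-1]$ and $[1,\infty)$;
- the union of the two disks $|\zeta\pm\kappa|^2<1+\kappa^2$.

Here $\zeta=(a_1z+a_0)/(z-a)$ is a real Möbius map with $c<a<1$. It takes $\operatorname{Re}z<c$ to the disk with the plus sign and $|z|>1$ to the other disk. Subscripts $0$ and $\infty$ denote values at $z=0$ and $z=\infty$, so $\theta_0=\pi/2-\beta$ and $\theta_\infty=\pi/2$. The function $\phi=(q-q_0)/(q+q_0)$ maps $\Omega$ onto the unit disk, and $\phi_\infty=\gamma$.

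We first prove (2.2), by combining the argument of [2] with the lower bound for the double layer kernel on a circular arc used in [5].

**Lemma 2.2.** *Estimate (2.2) holds, and (2.1) holds for $\beta\le\pi/4$.*

*Proof.* Let $\psi=(q_\infty+q)/(q_\infty-q)$, and let the Faber polynomial $P_k$ be the polynomial part of $\psi^k$ at $z=\infty$. Suppose first that $\|A\|<1$ and that $W(A)$ lies in the interior of $K$. With $\mathbf n$ the outer unit normal, the matrices

$$\Lambda(\sigma)=\pi^{-1}\operatorname{Re}\big[\mathbf n(\sigma)(\sigma I-A)^{-1}\big],\qquad\sigma\in\partial K,$$

are positive semidefinite. By [2], they satisfy $\int\Lambda\,|d\sigma|=2I$ and $\int\psi^k\Lambda\,|d\sigma|=P_k(A)$. On the circular arc, which has length $2\beta$, we have $\Lambda\succeq I/(2\pi)$. Hence

$$p=P_k-\frac1{2\pi}\int_{\rm arc}\psi^k\,|d\sigma|\qquad\text{satisfies}\qquad\|p(A)\|\le2-\beta/\pi .$$

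The general case follows by applying this to $(1-t)A+taI$ and letting $t\to0$.

The proof of [3, Lemma 2.2] gives $|P_k(0)-\psi(0)^k|\le\gamma$. Thus $|p(0)|\ge\gamma^{-k}-\gamma-\beta/\pi$, which proves (2.2).

If $\beta\le\pi/4$ and $k\ge2$, then $\gamma<0.45$ and $\lambda\gamma\le\beta<0.79$, while the denominator in (2.2) exceeds $0.85$. This gives (2.1). The case $k=1$ is trivial. ∎

From now on $\beta\ge\pi/4$. We shall embed GMRES in a family of problems in which the poles, all at infinity for polynomials, are free to move in $\Omega$. The worst member of the family satisfies interpolation conditions, which let us estimate it by the Schwarz lemma.

Call a real $n\times n$ matrix $D$ *admissible* if its eigenvalues are $\zeta_0$ and $n-1$ further points $\zeta_1,\dots,\zeta_{n-1}$ of $\zeta(\overline\Omega)$, repetitions allowed, and if the quadratic forms of

$$X_1=D^TD-I+\kappa(D+D^T),\qquad X_2=D^TD-I-\kappa(D+D^T)$$

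are both nonnegative on some hyperplane $\mathcal V$. The function $\varphi=\phi/(\zeta-\zeta_0)$ is analytic in $\Omega$, and continuous and zero-free in $\overline\Omega$. With $\operatorname{adj}$ denoting the adjugate, put

$$J(D)=\|\operatorname{adj}(D-\zeta_0I)\|\prod_{j=1}^{n-1}|\varphi(\zeta_j)| .$$

We shall show that

$$J(D)\ge\gamma\quad\text{for every admissible }D.\tag{2.3}$$

Let us check that (2.3) implies (2.1). We may assume that $A$ and $r_0$ are real, since identifying $\mathbb C$ with $\mathbb R^2$ preserves our assumptions and can only increase $\|r_k\|$. If $r_k\ne0$, then $\|p(A)r_0\|$ is a Euclidean norm on the real polynomials of degree at most $k$. Define $D$ on this space by

$$D1=\zeta_0,\qquad D\big((z-a)p\big)=(a_1z+a_0)p\quad(\deg p<k).$$

On the hyperplane of multiples $(z-a)p$, the two forms are positive multiples of $f^TAf-c\|f\|^2$ and $\|f\|^2-\|Af\|^2$, where $f=p(A)r_0$. The eigenvalues of $D$ are $\zeta_0$ and, $k$ times, $\zeta_\infty$. So $D$ is admissible. Its spectral projector for $\zeta_0$ is $p\mapsto p(0)$, which has norm $\|r_0\|/\|r_k\|$. Therefore $J(D)=\gamma^k\|r_0\|/\|r_k\|$, as required.

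**Lemma 2.3.** *Among the admissible matrices of order at most a given number, $J$ attains its minimum. A minimizer of smallest order has all its eigenvalues in $\zeta(\Omega)$, and none of its eigenvectors lies in the complexification of $\mathcal V$.*

*Proof.* The point $\zeta_0$ lies in the open disk associated with $X_1$. Hence $\|(D-\zeta_0I)f\|\ge\epsilon\|f\|$ on $\mathcal V$, with $\epsilon>0$ depending only on $\beta$. So $n-1$ singular values of $D-\zeta_0I$ are at least $\epsilon$, and for $n\ge2$,

$$\|\operatorname{adj}(D-\zeta_0I)\|\ge\epsilon^{n-2}\|D-\zeta_0I\|.$$

The sublevel sets of $J$ are therefore compact.

Restricting $D$ to the invariant subspace belonging to the eigenvalues in $\zeta(\Omega)$ preserves admissibility. It does not increase $J$, because $|\phi|=1$ on $\partial\Omega$. Finally, an eigenvector for an eigenvalue in $\zeta(\Omega)$ makes one of the two forms negative. ∎

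Fix such a minimizer $D$. If $n=1$, then $J=1$, so assume $d=n-1\ge1$. We need one more coordinate,

$$\eta=\frac{\phi}{d\phi/d\theta}=\frac{\lambda(x_0-x)}{2\sqrt{1-x_0^2}},$$

and the functions

$$Q=\prod_{j=1}^d(\eta-\eta_j),\qquad B=\prod_{j=1}^d\frac{q-q_j}{q+\bar q_j}.$$

Here $\eta_j$, $q_j$, $x_j$ are the coordinates of $\zeta_j$. A function is called *divisible* by a polynomial if it is analytic at the zeros of that polynomial and vanishes there to at least the same orders.

**Lemma 2.4.** *There are real rational functions $\zeta_\pm(\eta)$, each either constant or mapping the upper half-plane into itself, with the following properties. Write $\zeta_\pm=\tan(\theta_\pm-\lambda\pi/4)$, with $\theta_\pm$ continuous on $\mathbb R$ and $\theta_\pm(0)=\theta_0$.*

(a) *The function $\zeta_++\zeta_--2\zeta$ is divisible by $\eta^2Q$, and $\zeta_+-\zeta_-$ is divisible by $\eta Q$. Moreover,*

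$$\lim_{\eta\to0}\frac{|\theta_\pm-\theta|}{|\eta B|}=\frac1{J(D)}.$$

(b) *Each of the functions*

$$U_1=\frac{\cos(\theta_++\theta_-)}{\cos(\theta_+-\theta_-)},\qquad U_2=\frac{\cos(\theta_++\theta_-+\beta)}{\cos(\theta_+-\theta_-)}$$

*is an affine function of $\eta$ plus $\eta^2F_\ell$, where $F_\ell$ is rational, bounded at infinity, and of degree at most $n_\ell$. Here $n_1+n_2\le d$, and if $n_1+n_2=d$, then $F_1(\infty)=F_2(\infty)=0$.*

*Proof. Step 1: optimality conditions.* Put $D_0=D-\zeta_0I$. Its adjugate is a nonzero multiple of $vu^T$, where $v$ and $u$ are unit right and left eigenvectors for $\zeta_0$. On the hypersurface $\det D_0=0$, the function $\log J$ differs by a constant from the smooth function

$$\log\|\operatorname{adj}D_0\|_F+\operatorname{tr}\log\varphi(D).$$

Write the differential of the latter as $\operatorname{tr}(T_0\dot D)$. At nearby matrices with $D_0$ invertible, and with $\mathcal A=\operatorname{adj}D_0/\|\operatorname{adj}D_0\|_F$, we have

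$$T_0-(\varphi'/\varphi)(D)=(I-\mathcal A\mathcal A^T)D_0^{-1}=D_0^{-1}(I-\mathcal A^T\mathcal A).$$

Primes here denote derivatives in $\zeta$. By continuity, at our minimizer every matrix $T=T_0+\alpha vu^T$ satisfies

$$TD_0=g(D)-vv^T,\qquad D_0T=g(D)-uu^T,\qquad g=(\zeta-\zeta_0)\phi'/\phi .\tag{2.4}$$

In particular, $DT-TD=Y:=vv^T-uu^T$.

Keep $\mathcal V=h^\perp$ fixed. Since $h^Tv\neq0$, some direction $\dot D=D+tuh^T$ is tangent to the hypersurface. In this direction the derivative of $X_\ell$ on $\mathcal V$ is the positive definite form $X_\ell+D^TD+I$. So Robinson's constraint qualification holds, and Lagrange multipliers exist [4, Theorem 3.9 and section 5.3]. That is, there are a number $\alpha$ and matrices $S_1,S_2\succeq0$ with ranges in $\mathcal V$ such that $S_\ell X_\ell$ vanishes on $\mathcal V$ and

$$T=\Sigma D^T+\Delta,\qquad\Sigma=S_1+S_2,\qquad\Delta=\kappa(S_1-S_2).$$

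Consider

$$E=S_1X_1+S_2X_2=\Sigma(D^TD-I)+\Delta(D+D^T).$$

Since $Y+E=D\Sigma D^T+D\Delta+\Delta D^T-\Sigma$, the matrix $E$ is symmetric. It vanishes on $\mathcal V$ and has range in $\mathcal V$, so $E=0$. It follows that

$$H:=T+DTD=\Sigma D^T+D\Sigma+\Delta-D\Delta D^T$$

is symmetric, and that

$$L:=T(I+D^2)=\Sigma(D+D^T)-\Delta(D^TD-I).\tag{2.5}$$

The range of $L$ lies in $\mathcal V$. From $DT-TD=Y$ we also get

$$H=L+YD=(I+D^2)T-DY,\qquad DL=HD+Y.\tag{2.6}$$

*Step 2: interpolation.* Put

$$\omega=1+\zeta_0^2,\qquad\rho=\frac{\omega\eta}{\zeta-\zeta_0},\qquad\Xi=\eta(D),\qquad\hat H=H+\zeta_0(vv^T+uu^T).$$

The function $\rho$ is analytic and zero-free in $\Omega$, with $\rho(\zeta_0)=1$. Since $(1+\zeta^2)\eta g=\zeta-\zeta_0$, relations (2.4) and (2.6) give

$$L\Xi=I-vv^Tg(D)^{-1},\qquad\hat H\Xi=I-vv^T\rho(D),\qquad\Xi\hat H=I-\rho(D)uu^T.\tag{2.7}$$

We draw three conclusions from (2.7). First, no eigenvector $e$ of $D$ satisfies $v^Te=0$. Otherwise $e=L\Xi e$ would lie in the complexification of $\mathcal V$.

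Second, $R(\eta)=(I-\eta\hat H)^{-1}$ is analytic at every $\eta_j$. Indeed, suppose $\eta_j\hat Hf=f$ with $f\neq0$. Multiplying the middle identity in (2.7) by $f^T$ on the left and by an eigenvector for $\zeta_j$ on the right gives $f^Tv=0$. The same identity then gives $f^T\Xi=\eta_jf^T$. The last identity now yields $f^Tu=0$, and then $\Xi f=\eta_jf$. This contradicts the first conclusion.

Third, no left eigenvector $f$ of $D$ satisfies $f^Tu=0$, since the last identity would give $\eta_j\hat Hf=f$.

The first conclusion implies that the poles of $v^T(\Xi-\eta I)^{-1}$ have the full orders of the zeros of $\det(\eta I-\Xi)=\eta Q$. The third implies the same for $(\Xi-\eta I)^{-1}u$. Write $R_{uv}=u^TRv$, and similarly $R_{vv}$ and $R_{uu}$. By (2.7),

$$R\,(\Xi-\eta I)=\Xi-\eta Rvv^T\rho(D).$$

Multiplying on the left by $u^T$ and by $v^T\hat H$, we obtain

$$u^TR=-\eta R_{uv}\,v^T\rho(D)(\Xi-\eta I)^{-1},\qquad v^T\hat HR=v^T\big(I-R_{vv}\,\rho(D)\big)(\Xi-\eta I)^{-1}.\tag{2.8}$$

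The left-hand sides are analytic at the zeros of $\eta Q$. So $\eta R_{uv}$ and $R_{vv}-1/\rho$ are divisible by $\eta Q$. By transposition, so is $R_{uu}-1/\rho$. Now $R_{vv}-R_{uu}$ is a rational function whose numerator has degree at most $d$ and which has $d+1$ zeros. Hence $R_{vv}=R_{uu}$.

With $v_\pm=(v\pm u)/\sqrt2$, this says $v_+^TRv_-=0$. Define

$$\zeta_\pm=\zeta_0+\omega\eta\,v_\pm^TRv_\pm=\zeta_0+\omega\eta\,(R_{vv}\pm R_{uv}).$$

The mapping property follows from the symmetry of $\hat H$. The divisibility statements follow from $\zeta=\zeta_0+\omega\eta/\rho$.

Letting $\eta\to0$ in the first identity of (2.8) gives $|R_{uv}/Q|\to1/\|\operatorname{adj}\Xi\|$. Also,

$$\|\operatorname{adj}\Xi\|=\|\operatorname{adj}D_0\|\prod_{j=1}^d\Big|\frac{\rho(\zeta_j)}\omega\Big|,\qquad\lim_{\eta\to0}\Big|\frac BQ\Big|=\prod_{j=1}^d\Big|\frac{\omega\varphi(\zeta_j)}{\rho(\zeta_j)}\Big|.$$

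Thus $|R_{uv}/B|\to1/J(D)$. Since $d\zeta/d\theta=\omega$ at $\eta=0$, this proves (a).

*Step 3: degrees.* We have

$$H=\hat H-\zeta_0(v_+v_+^T+v_-v_-^T),\qquad Y=v_+v_-^T+v_-v_+^T.$$

Woodbury's formula gives $v_+^T(I-\eta H)^{-1}v_-=0$ and

$$t_\pm:=\eta\,v_\pm^T(I-\eta H)^{-1}v_\pm=\tan(\theta_\pm-\theta_0).$$

A second application gives

$$\eta\,v^T\big(I-\eta(H+iY)\big)^{-1}v=\frac{t_++t_-+2it_+t_-}{2(1+t_+t_-)}=\frac i2\Big(1-\frac{e^{i(\theta_++\theta_--2\theta_0)}}{\cos(\theta_+-\theta_-)}\Big).$$

By (2.6), $(H+iY)(D-iI)=(D-iI)L$. Multiplying the last display by $(\zeta_0-i)^2=\omega e^{i(2\theta_0+\beta/2)}$, we therefore get

$$\eta\,v^T\big[D^TD-I-i(D+D^T)\big](I-\eta L)^{-1}v=\frac{i\omega}2e^{i\beta/2}\Big(e^{2i\theta_0}-\frac{e^{i(\theta_++\theta_-)}}{\cos(\theta_+-\theta_-)}\Big).$$

For real $\eta$, multiply by $e^{\mp i\beta/2}$ and take imaginary parts. This shows that $U_\ell-U_\ell(0)$ is a constant multiple of $\eta\,v^TX_\ell(I-\eta L)^{-1}v$. So $F_\ell$ is a constant multiple of $v^TX_\ell(I-\eta L)^{-1}Lv$, where $Lv\in\mathcal V$.

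On $\mathcal V$, formula (2.5) reads

$$L=L_1+L_2,\qquad L_1=S_2X_1/s,\qquad L_2=-S_1X_2/s.$$

Since $E^T=0$, for $f\in\mathcal V$ we have $X_1S_1X_2f=-X_2S_2X_2f=0$. Thus $X_1L_2=0$, and likewise $X_2L_1=0$. Hence $L_1L_2=L_2L_1=0$, and $F_\ell$ is a constant multiple of $v^TX_\ell(I-\eta L_\ell)^{-1}Lv$.

Up to sign, each $L_\ell$ is a product of two positive semidefinite operators on $\mathcal V$, so it is diagonalizable [11, Corollary 7.6.2]. The ranges of $L_1$ and $L_2$ therefore intersect trivially. Assertion (b) follows with $n_\ell=\operatorname{rank}L_\ell$. Indeed, if $n_1+n_2=d$, then $Lv$ lies in the sum of the two ranges, so both $F_\ell$ vanish at infinity. ∎

The next ingredient is a classical property of multipoint Padé approximants; compare [9]. We include its short proof.

**Lemma 2.5.** *Let $G(\eta)=\int_{t_0}^\infty d\nu(t)/(t-\eta)$, where $\nu$ is a positive measure with infinite support. Let $Q$ be a real monic polynomial of degree $d$ without zeros in $[t_0,\infty)$. Let $F=p/\chi$ be real and in lowest terms, with $\deg\chi\le m$ and $\deg p<m+e$, where $e\in\{0,1\}$. If $G-F$ is divisible by $Q$, then $d\le2m+e$.*

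*In the case of equality, $\varepsilon=(G-F)/Q$ is finite and positive on $(-\infty,t_0)$. On this interval, every real polynomial $\tilde\chi$ of degree at most $m$ satisfies*

$$\tilde\chi(\eta)^2\varepsilon(\eta)\le\int\frac{\tilde\chi(t)^2}{Q(t)}\,\frac{d\nu(t)}{t-\eta}.\tag{2.9}$$

*Proof.* If $d\ge2m+e$, then

$$\frac{\tilde\chi\,(\chi G-p)}Q(\eta)=\int\frac{\tilde\chi(t)\chi(t)}{Q(t)}\,\frac{d\nu(t)}{t-\eta},$$

because the difference of the two sides is rational, has no poles, and tends to zero as $\eta\to-\infty$. For $\tilde\chi=\chi$, the right-hand side is positive for $\eta<t_0$ and is not $o(1/|\eta|)$. The left-hand side would be $o(1/|\eta|)$ if $d>2m+e$. This proves everything except (2.9), which follows from the Cauchy–Schwarz inequality. ∎

We apply this lemma to $C_1=\cos2\theta$ and $C_2=\cos(2\theta+\beta)$. As functions of $x$, they are $C_1(x)=\cos(\lambda\arccos x)$ and $C_2(x)=C_1(-x)$. Since $\lambda<2$, Cauchy's formula gives, for any $y\in(-1,1]$,

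$$C_1(x)=C_1(y)+C_1'(y)(x-y)+(x-y)^2\int_1^\infty\frac{d\nu(t)}{(t+y)^2(t+x)},\tag{2.10}$$

where $d\nu=\frac s\pi\sinh(\lambda\operatorname{arccosh}t)\,dt$.

The function $U_\ell$ is rational in $\zeta_++\zeta_-$ and $\zeta_+\zeta_-$, with denominator $1+\zeta_+\zeta_-$. It reduces to $C_\ell$ when $\zeta_\pm=\zeta$. By Lemma 2.4(a), $U_\ell-C_\ell$ is therefore divisible by $\eta^2Q$.

So Lemma 2.5 applies to $F_1$ and, after the change $\eta\to-\eta$, to $F_2$. We take $e=0$ if $n_1+n_2=d$, and $e=1$ otherwise. Adding the two inequalities $d\le2n_\ell+e$ shows that both are equalities. Let $\mathcal I$ be the real $\eta$-interval on which $0<\theta<\lambda\pi/2$. On $\mathcal I$ we conclude that

$$U_1-C_1=-\eta^2Q\,\varepsilon_1,\qquad U_2-C_2=(-1)^{d+1}\eta^2Q\,\varepsilon_2,\qquad0<\varepsilon_1,\varepsilon_2<\infty.\tag{2.11}$$

**Lemma 2.6.** *One of the functions $\theta_\pm$, denoted by $\theta_\circ$, satisfies*

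$$-\pi/2<\theta_\circ<\lambda\pi/2\ \text{ on }\mathcal I,\qquad\theta_\circ(\eta_\infty)\le\pi/2.$$

*If $d$ is even, then $\theta_\circ>0$ on $\mathcal I$. If $d$ is odd, then every real $q_j$ lies in $(q_0,q_\infty)$.*

*Proof.* The functions $\theta_\pm$ are nondecreasing. Since $U_1$ and $U_2$ are finite on $\mathcal I$ and their numerators have no common zero, $\cos(\theta_+-\theta_-)>0$ on $\mathcal I$. Call the zeros of $\eta Q$ in $\mathcal I$ *nodes*.

We have $U_1=1>C_1$ wherever $\theta_+$ or $\theta_-$ lies in $\pi\mathbb Z$. We have $U_1=-1\le C_1$ wherever one of them lies in $\pi/2+\pi\mathbb Z$. By (2.11), neither function takes values of both kinds on an interval free of nodes. At the nodes, $\theta_\pm\equiv\theta\pmod\pi$. It follows, starting from the node $0$, that $\theta_\pm=\theta$ at every node, and that $\theta_\pm>-\pi/2$ on $\mathcal I$.

Let $d$ be even. To the left of the first node, $U_1<C_1<1$, so $\theta_\pm>0$. To the right of the last node, $U_2<C_2<1$. Since $U_2=1$ wherever $\theta_\pm=\lambda\pi/2$, we get $\theta_\pm<\lambda\pi/2$.

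Suppose that both functions exceed $\pi/2$ at $\eta_\infty$. Then

$$U_1-C_1=\frac{2\cos\theta_+\cos\theta_-}{\cos(\theta_+-\theta_-)}>0\quad\text{at }\eta_\infty,$$

whereas $U_1<C_1$ at the earlier point where $\theta_+=\pi/2$. At a node between these points we would have $\pi/2\le\theta_+=\theta<\pi/2$, which is impossible.

Let $d$ be odd. By (2.11) and a trigonometric identity,

$$\eta^2Q\,\big[\varepsilon_1\sin(2\theta+\beta)+\varepsilon_2\sin2\theta\big]=\frac{2s\,\sin(\theta_+-\theta)\sin(\theta_--\theta)}{\cos(\theta_+-\theta_-)}.$$

At each node, the right-hand side vanishes at least to the order of $\eta^2Q^2$. The bracket is positive for $\theta\le(\pi-\beta)/2$ and negative for $\theta\ge\pi/2$. So $Q$ has no zeros in these two ranges, which locates the real $q_j$.

For $\theta\ge\pi/2$ we have $Q>0$, hence $U_1<C_1$ and $0<\theta_\pm<\pi$. The last identity then shows that $\theta_+-\theta$ and $\theta_--\theta$ have opposite signs throughout this range. We take for $\theta_\circ$ the function that is smaller than $\theta$ there. ∎

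The last ingredient compares $Z=\tan\theta$ with

$$M=\frac{\lambda q}{1-\mu q^2},\qquad\mu=q_\infty^{-2}.$$

**Lemma 2.7.** *We have $\mu\le(\lambda^2-1)/3$, and $0\le\operatorname{Im}Z\le\operatorname{Im}M$ on the positive imaginary $q$-axis. The function $2M-Z$ has a simple pole at $q_\infty$ and maps the first quadrant into the upper half-plane.*

*Proof.* As a function of $q^2$, the quotient $M/Z$ is analytic and zero-free off $(-\infty,-1]$, and equals $1$ at the origin. On the upper side of the cut, which corresponds to the circular arc, $\arg M=\pi/2\le\arg Z$. By the maximum principle, $\operatorname{Im}\log(M/Z)\le0$ in the upper half-plane. So $M/Z$ is nonincreasing for $q^2>-1$.

At $q=it$ with $0<t<1$, this gives

$$\tau:=\tanh(\lambda\operatorname{artanh}t)\le\frac{\lambda t}{1+\mu t^2},\tag{2.12}$$

which is the desired inequality at these points. Letting $t\to0$ and $t\to1$ gives $\mu\le(\lambda^2-1)/3$ and $\mu\le\lambda-1$.

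At $q=i/t$ we have

$$\operatorname{Im}Z=\frac{2\tau}{2-(1-c)(1-\tau^2)},\qquad\operatorname{Im}M=\frac{\lambda t}{t^2+\mu}.$$

By (2.12), it suffices to show that

$$(1-c)(1-\tau^2)\le\frac{2(1-\mu)(1-t^2)}{1+\mu t^2}.$$

This follows from $1-c\le2\beta/\pi\le2(1-\mu)$ and

$$1-\tau^2\le(1-t^2)^\lambda\le(1-t^2)\big(1-(\lambda-1)t^2\big)\le\frac{1-t^2}{1+\mu t^2}.$$

Finally, the principal part of $2M-Z$ at $q_\infty$ is $q_\infty^2\big(\lambda-(1+\mu)/\lambda\big)/(q_\infty-q)$, and its coefficient is positive. The maximum principle gives the last assertion. ∎

We can now prove (2.3). Put

$$Z_\circ=\tan\theta_\circ,\qquad N=Z_\circ-Z+2M,\qquad\Phi=\frac{Z_\circ-Z}{N}.$$

On the imaginary $q$-axis, $Z_\circ$ is real and $M$ is imaginary, so $|\Phi|\le1$ there by Lemma 2.7. The function $\Phi$ continues meromorphically across this axis and through infinity, except at $\pm i$. Near $\pm i$ it is bounded, because $\Phi=1-2M/N$ and $|\operatorname{Im}N|\ge|\operatorname{Im}(2M-Z)|$.

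The poles of $\Phi$ in $\operatorname{Re}q>0$ are zeros of $N$. Since $N$ maps the first quadrant into the upper half-plane, these zeros are real and simple, and $N$ increases between its poles. By Lemma 2.6, the only positive poles of $N$ are $q_\infty$ and possibly one point $q'\ge q_\infty$ at which $\theta_\circ=\pi/2$. If $q'$ exists, then $N<N(\infty)\le0$ beyond $q'$.

Thus $N$ has at most one zero in $(q_\infty,\infty)$, and none if $q'=q_\infty$. In $(0,q_\infty)$ we have $2M-Z>0$. So $N$ has at most one zero $q_p$ there, and it requires $\theta_\circ(q_p)<0$.

By Lemma 2.4(a), $\Phi$ vanishes at the zeros of $\phi B$ to at least the same orders. The only exception is that one order may be lost at $q_\infty$, in which case $q'=q_\infty$. Hence, for a suitable $q_f\ge q_\infty$, the function

$$\Psi=\frac{q_f-q}{q_f+q}\,\frac{\Phi}{\phi B}$$

is analytic in $\operatorname{Re}q>0$ except for a possible simple pole at $q_p$, and $|\Psi|\le1$ on the boundary.

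At $q_0$ we have $dZ/d\theta=s^{-2}$, $N=2M$, and $\eta/\phi=2\lambda q_0/(1+q_0^2)$. Lemma 2.4(a) therefore gives

$$|\Psi(q_0)|\ge\frac{\gamma}{J(D)\,\Theta},\qquad\Theta=\frac{s^2(1+q_0^2)}{1-\mu q_0^2}.\tag{2.13}$$

Let $\vartheta=\arctan q_0=\pi\big(1-3/(2\lambda)\big)$. Since $\beta\ge\pi/4$,

$$\tfrac32<\lambda\le\tfrac74,\quad\vartheta\le\tfrac\pi7,\quad q_0\le0.482,\quad q_0^2\le0.232,\quad q_0\le1.074\,\vartheta,\quad q_\infty^2\le3.$$

Using $s=\cos\lambda\vartheta\le(\cos\vartheta)^{\lambda^2}$ and $\mu q_0^2\le(\lambda^2-1)q_0^2/3\le0.16$, we obtain

$$\begin{aligned}\log\Theta&\le-(\lambda^2-1)\log(1+q_0^2)-\log(1-\mu q_0^2)\\&\le-(0.884-0.367)(\lambda^2-1)q_0^2\le-\tfrac12(\lambda^2-1)q_0^2.\end{aligned}\tag{2.14}$$

If $\Psi$ has no pole, then $|\Psi(q_0)|\le1$, and (2.3) follows from (2.13) and (2.14). The remaining case is settled by the next lemma.

**Lemma 2.8.** *If $\Psi$ has a pole, then $\log|\Psi(q_0)|\le\frac12(\lambda^2-1)q_0^2$.*

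*Proof.* In this case $\theta_\circ$ vanishes at a point $q_*\in(q_p,q_0)$. Let $\theta_*$ and $x_*$ be the coordinates of this point. By Lemma 2.6, $d$ is odd, and we may assume $q_0<q_1<q_\infty$.

We first show that $q_*$ is small. Put $w=(1+q^2)^{-1/2}=\sqrt{(1+x)/2}$, with $\operatorname{Re}w_j>0$, and

$$\tilde\chi=\frac12\Big[\prod_{j=2}^d(w+w_j)+\prod_{j=2}^d(w-w_j)\Big],\qquad\Gamma_j=\log\Big|\frac{w_*+w_j}{w_*-w_j}\Big|,\qquad\Gamma=\sum_{j=2}^d\Gamma_j.$$

Then $\tilde\chi$ is a real polynomial in $x$ of degree $(d-1)/2=n_1$. The quotient $\tilde\chi^2/\prod_{j\ge2}(w^2-w_j^2)$ has modulus at most $1$ for $x\le-1$, and it equals $\cosh^2(\Gamma/2)$ at $x_*$.

Since $U_1=1$ at $x_*$, we have $U_1-C_1=2\sin^2\theta_*$ there. Relations (2.9) and (2.10) give

$$2\sin^2\theta_*\,\cosh^2\frac\Gamma2\le\int_1^\infty\frac{(x_*-x_0)^2(x_*-x_1)\,d\nu(t)}{(t+x_0)^2(t+x_*)(t+x_1)}\le8q_0^4q_1^2\int_1^\infty\frac{d\nu(t)}{(t+1)^4}.$$

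In the second step we increased $x_*$ to $1$ and used $(1-x)/(t+x)\le2q^2/(t+1)$. By (2.10), the last integral equals

$$-C_1'''(1)/6=\lambda^2(\lambda^2-1)(4-\lambda^2)/90.$$

Concavity of the sine gives $\sin\theta_*\ge\lambda q_*/(1+q_*^2)$. Hence

$$\frac{q_*^2}{(1+q_*^2)^2}\le\frac{\sigma q_0^4q_1^2}{\cosh^2(\Gamma/2)},\qquad\sigma=\frac2{45}(\lambda^2-1)(4-\lambda^2)\le\frac1{10}.\tag{2.15}$$

In particular, $q_*\le0.13$, $(1+q_*^2)^2\le1.035$, and $q_*/q_0\le0.27$.

Next we estimate $\Psi(q_*)$. Put $g_j=\log|(q_*+q_j)/(q_*-q_j)|$. Then $g_j\le2.06\,q_*/q_j$ for $j=0,1$. For $j\ge2$,

$$\sinh g_j=\frac{2q_*\operatorname{Re}q_j}{|q_*^2-q_j^2|},\qquad\sinh\Gamma_j=\frac{2\sqrt{1+q_*^2}\,\operatorname{Re}\sqrt{1+q_j^2}}{|q_*^2-q_j^2|}.$$

Since $\operatorname{Re}\sqrt{1+q_j^2}\ge\operatorname{Re}q_j$, it follows that

$$\sum_{j\ge2}g_j\le q_*\sum_{j\ge2}\sinh\Gamma_j\le q_*\sinh\Gamma.$$

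Convexity of the tangent gives $Z\le M/(1-q_*^2)$ at $q_*$. So $|\Phi(q_*)|=Z/(2M-Z)\le1/(1-2q_*^2)$, whose logarithm is at most $0.27q_*$. Altogether,

$$\log|\Psi(q_*)|\le\delta:=q_*\Big(\frac{2.06}{q_0}+\frac{2.06}{q_1}+0.27+\sinh\Gamma\Big).$$

To pass from $q_*$ to $q_0$, consider $\Psi_1=\Psi\,(q-q_p)/(q+q_p)$, which is analytic and bounded by $1$. The Schwarz–Pick lemma gives

$$-\log|\Psi_1(q_0)|\ge f\big(-\log|\Psi_1(q_*)|\big),\qquad f(t)=2\operatorname{artanh}\Big(\frac{q_*}{q_0}\tanh\frac t2\Big).$$

The function $f$ is increasing, has Lipschitz constant $q_*/q_0$, and maps $2\operatorname{artanh}(q_p/q_*)$ to $2\operatorname{artanh}(q_p/q_0)$. Therefore $\log|\Psi(q_0)|\le\delta q_*/q_0$.

For $\alpha\ge2.06$ we have

$$\frac{\alpha+q_0\sinh\Gamma}{\cosh^2(\Gamma/2)}\le\alpha+\frac{q_0^2}\alpha\le\alpha+0.24\,q_0.$$

Together with (2.15) and $q_1^2\le3$, this yields

$$\begin{aligned}\log|\Psi(q_0)|&\le1.035\,\sigma q_0^2\big[q_1^2(2.06+0.51q_0)+2.06\,q_0q_1\big]\\&\le0.046\,(\lambda^2-1)q_0^2\,(4-\lambda^2)(6.18+5.5\,\vartheta).\end{aligned}$$

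Finally, $\lambda=\frac32(1-\vartheta/\pi)^{-1}$ implies $4-\lambda^2\le1.75-1.43\,\vartheta$. The product $(1.75-1.43\,\vartheta)(6.18+5.5\,\vartheta)$ is less than $10.84$ for all real $\vartheta$, and $0.046\cdot10.84<1/2$. ∎

By (2.13), (2.14), and Lemma 2.8, the minimizer satisfies $J(D)\ge\gamma$. This proves (2.3) and completes the proof of Theorem 2.1.

We close with three consequences.

**Corollary 2.9.** *Let $A$, $\beta$, and $\gamma$ be as in Theorem 2.1.*

(i) *For $0<\epsilon<1$, let $k_\epsilon=\lceil\log\epsilon/\log\gamma\rceil$. The least $k$ that guarantees $\|r_k\|\le\epsilon\|r_0\|$ for all matrices with the given $\beta$ and all $r_0$ is $k_\epsilon$ or $k_\epsilon+1$.*

(ii) *After $j$ cycles of restarted GMRES($m$), the relative residual is at most $\gamma^{(m-1)j}$.*

(iii) *For each $k\ge1$, some polynomial $p$ of degree at most $k$ with $p(0)=1$ satisfies $\|p(A)\|\le\gamma^{k-1}$.*

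*Proof.* Part (i) combines (2.1) with the lower bound given after the theorem. Part (ii) follows by applying (2.1) to each cycle.

For (iii), let $\varrho$ range over the positive semidefinite matrices of trace one. The minimax theorem gives

$$\min_p\|p(A)\|^2=\max_\varrho\min_p\operatorname{tr}\big(p(A)\varrho\,p(A)^*\big).$$

The inner minimum is a squared relative GMRES residual for $I\otimes A$, which has the same $\beta$ as $A$. ∎

That a number of steps of order $1/\cos\beta$ per digit suffices for $m\ge2$ can also be deduced from known extragradient estimates; see [1]. Part (ii) shows more: in the worst case for given $\beta$, restarting reduces the convergence exponent of full GMRES by at most the factor $1-1/m$.
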